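\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\epf}{\hfill$\square$\smallskip}

\begin{document}

\title{The Singleton Bound for Doubly Sparse Compressed Sensing with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A fixed matrix needs $2(t+l)$ measurements to identify every $t$-sparse vector in $\R^n$, $n\ge 2t$, when $l$ measurements may be arbitrarily wrong. We find exactly how far this number falls with error-free feedback and list decoding. If feedback chooses among $M$ matrices, the decoder may output $L$ vectors, and $n\ge (L+1)t$, then the minimal number of measurements is $t+l+\lceil l/L+t/(LM)\rceil$. Two rounds attain it. For unique recovery from $t+2l+s\le n$ measurements, where $1\le s\le t\le n/2$, we also show that the least amplification of small additional errors lies between $c(n/t)^{ct/s}$ and $(n/t)^{Ct/s}$, with absolute constants $c,C>0$.
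\end{abstract}

\section{Introduction and Definitions}

Let $\|x\|_0$ denote the number of nonzero coordinates of $x\in\R^n$ and $\|x\|$ its Euclidean norm. We say that $x$ is $t$-sparse if $\|x\|_0\le t$, and write $V_S$ for the space of vectors supported on $S$. In compressed sensing \cite{Don,CT} such a vector is to be found from $r$ answers $y_i=\langle h_i,x\rangle+e_i$. In the doubly sparse problem the errors may have any size, but $\|e\|_0\le l$. Kabatiansky, Vl\u{a}du\c{t} and Tavernier \cite{KVT} solved this problem with $r=2(t+l)$, and proved a matching Singleton bound for rows $h_i$ fixed in advance. We allow a row to depend on the earlier answers, including the wrong ones. Throughout, $t,L\ge1$ and $l\ge0$.

\begin{definition}
A \emph{scheme} assigns to every $y\in\R^r$ an $r\times n$ matrix $H(y)$ whose $i$-th row depends only on $y_1,\dots,y_{i-1}$. Its \emph{size} is the number, possibly infinite, of different matrices $H(y)$. A \emph{candidate} for $y$ is a $t$-sparse vector $x$ with $\|y-H(y)x\|_0\le l$. A \emph{$(t,l,L)$-scheme} is one in which every $y$ has at most $L$ candidates.
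\end{definition}

A sensor that receives $f$ bits of feedback in total, at any prescribed moments, realizes a scheme of size at most $2^f$. The matrices of \cite{KVT} are the $(t,l,1)$-schemes of size 1.

Our main result (Theorems 1 and 2) is that for $n\ge(L+1)t$ the minimal number of measurements in a $(t,l,L)$-scheme of size at most $M$ is
\begin{equation}\label{main}
r=t+l+\left\lceil \frac lL+\frac t{LM}\right\rceil .
\end{equation}
Infinite size gives nothing beyond $M=t$. For unique recovery, $f$ bits therefore give exactly $t+2l+\lceil t/2^f\rceil$ measurements. When $l=0$, only the product $LM$ matters. Gross errors separate the two resources, since no amount of feedback reduces the term $l/L$.

Section 3 gives a polynomial-time algorithm that uses $t+2l+1$ measurements for rational data. Section 4 treats small additional errors. It was observed in \cite{KVT} that Reed--Solomon matrices become unstable at fixed rate, and better codes were asked for. With $2(t+l)<n$ measurements and $t/n$ fixed, no fixed matrices remain stable as $n$ grows, but we show that one bit of feedback restores stability. We also find the order of the exponent of instability for every $r\le n$ from $t+2l+1$ to $2(t+l)$, when $n\ge 2t$.

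Let us recall the closest results. For $l=0$, a given sparse vector is identified almost surely by $t+1$ random measurements \cite{Baron,MSW}. The adaptive, worst-case version of this fact is an easy observation. For $M=1$, formula (\ref{main}) has the form of the generalized Singleton bound \cite{ST}, and its attainability follows at once from the theorem of Brakensiek, Gopi and Makam \cite{BGM}, which is also our tool for general $M$. Adaptive sparse recovery has mostly been studied for randomized algorithms and up to constant factors in $r$ \cite{IPW,KP}. Error correction with feedback goes back to Berlekamp \cite{Ber}, and limited feedback is treated in \cite{Bas,GGZ}. There the alphabet is finite and the encoder need not be linear.

\section{Optimal Schemes with Feedback}

We use the following theorem from \cite{BGM}. \emph{In a Reed--Solomon code of length $n+D$ and dimension $n$ with generic evaluation points, any $p\ge2$ distinct codewords $c_1,\dots,c_p$ and any word $w$ satisfy}
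\begin{equation}\label{bgm}
\sum_{i=1}^p\|c_i-w\|_0>(p-1)D .
\end{equation}
Over $\R$ one may take algebraically independent evaluation points.

Let $r=t+l+q$ and $D=t+M(l+q)$. Write this code in systematic form
\[
c(x)=(x,\;Ax,\;G_1x,\dots,G_Mx),
\]
where $A$ has $t$ rows and each $G_j$ has $l+q$ rows. The first round measures with $A$. After receiving the answers $u\in\R^t$, the decoder sends an index $j=j(u)$, and the second round measures with $G_j$.

\begin{theorem}
If $M(Lq-l)\ge t$, then $j(u)$ can be chosen so that this is a $(t,l,L)$-scheme.
\end{theorem}

\pf Suppose that no index is suitable for some $u$. Then for every $j$ there are second-round answers $v_j$ and a set $P_j$ of $L+1$ vectors that are $t$-sparse and satisfy $\|u-Ax\|_0+\|v_j-G_jx\|_0\le l$. Let $P=\bigcup_jP_j$, $p=|P|\ge2$ and $w=(0,u,v_1,\dots,v_M)$.

Put $\epsilon_x=\|u-Ax\|_0$. For $x\in P_j$, the vectors $G_jx$ and $v_j$ agree in at least $q+\epsilon_x$ places. Every $x\in P$ belongs to some $P_j$, so
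\begin{align*}
\sum_{x\in P}\|c(x)-w\|_0&\le\sum_{x\in P}\bigl(t+\epsilon_x+M(l+q)\bigr)-\sum_{j=1}^M\sum_{x\in P_j}(q+\epsilon_x)\\
&\le pD-M(L+1)q .
\end{align*}
The hypothesis says that $M(L+1)q\ge D$, which contradicts (\ref{bgm}). \epf

The next theorem is the Singleton bound for schemes. It shows that neither further rounds nor special matrices can do better, and so completes the proof of (\ref{main}).

\begin{theorem}
Let $n\ge(L+1)t$. Every $(t,l,L)$-scheme with $r=t+l+q$ measurements satisfies $Lq>l$. If its size is at most $M<\infty$, then $M(Lq-l)\ge t$. The same holds over any infinite field.
\end{theorem}

\pf Appending zero rows, we may assume $q\ge0$. Put $c=\max(0,Lq-l)$ and suppose, to the contrary, that $c=0$ or $Mc<t$. We construct answers with $L+1$ candidates. A $t$-sparse vector is a candidate once it agrees with $m=t+q$ answers.

\smallskip\noindent\emph{Bookkeeping.}
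Let $V_0,\dots,V_L$ be the coordinate subspaces of $L+1$ disjoint $t$-sets. Number them so that every initial segment of the rows of $H(0)$ that has rank $t$ on some $V_k$ has rank $t$ on $V_0$.

For each $k$ we keep an affine space $X_k$, initially $V_k$. The index $k$ is \emph{active} until it has accepted $m$ answers. An active index \emph{accepts} $y_i$ if the set $\{z\in X_k:\langle h_i,z\rangle=y_i\}$ is nonempty and, in case $k\ge1$, different from $\{0\}$. This set then replaces $X_k$. Otherwise the index \emph{rejects} $y_i$.

It suffices to ensure that no index rejects more than $l$ answers. Each then accepts $m$ of them, and a point of $X_0$ together with nonzero points of $X_1,\dots,X_L$ gives $L+1$ distinct candidates.

Call the current row \emph{idle} for $k$ if it is constant on $X_k$. If $k$ has accepted $a_k$ answers, $q_k$ of them to idle rows, then $\dim X_k=t-a_k+q_k$. We claim:
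\begin{quote}
$(*)$ If an active $k$ has rejected at most $l$ answers and the current row is idle for it, then $q_k<q$.
\end{quote}
Otherwise, answer from now on according to one point of $X_k$. At least $m-a_k$ rows remain. The first $m-a_k$ of them cut from $X_k$ a space of dimension at least $t-a_k+q-(m-a_k-1)=1$. All its points are candidates, which is impossible.

By $(*)$, all $q_k$ stay at most $q$ up to and including any first step at which some index rejects for the $(l+1)$-st time. We may therefore use $q_k\le q$ when bounding the number of rejections. Put
\[
\beta=\sum_{k=1}^L(q-q_k).
\]

\noindent\emph{First stage.}
For a matrix of the scheme with rows $h_i$, call a pair $(i,k)$ with $i\le m$ and $k\ge1$ \emph{dependent} if some form $h_i-\sum_{a<i}\gamma_ah_a$ vanishes on $V_k$. Fix one such form for each dependent pair. Order these pairs by $i$, breaking ties arbitrarily, and \emph{mark} the first $c$ of them, or all if there are fewer. Over all matrices, fewer than $t$ forms are marked. Hence they all vanish at some nonzero $x\in V_0$.

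Consider the matrix produced by the correct answers $y_i=\langle h_i,x\rangle$, and begin by giving these answers. Let $\tau\le m$ be the first step at which some index $k$ would reject. If there is no such step, we are done. Clearly $k\ge1$. The rejection cannot be caused by the set $\{0\}$: the first $\tau$ correct answers would then be zero and their rows would have rank $t$ on $V_k$, hence on $V_0$, contradicting $x\ne0$. So the set is empty, and $h_\tau$ is idle for $k$.

Up to step $\tau$, idle rows for indices $k\ge1$ are the same as dependent pairs. At a marked pair the constant value of the row equals $\langle h_i,x\rangle$. Thus $(\tau,k)$ is dependent but unmarked. It follows that there are exactly $c$ marked pairs, all with $i\le\tau$, and that the correct answer is accepted at each of them.

\smallskip\noindent\emph{Second stage.}
Here we use the first applicable rule among the following.
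\begin{enumerate}
\item[(i)] If the row is idle for an active $k\ge1$, choose one such $k$ and answer with the value of the row on $X_k$. This index accepts and $q_k$ grows.
\item[(ii)] If $0\in X_k$ for an active $k\ge1$, answer 1. All active $k\ge1$ accept, and their spaces no longer contain $0$. This rule is therefore used at most once.
\item[(iii)] Answer with a value that the row takes on $X_0$. All active indices accept.
\end{enumerate}

Suppose first that $y_i\ne0$ for some $i<\tau$. Then no $X_k$ contains $0$, so (ii) is never used. Give the correct answer at step $\tau$ and follow the rules afterwards. Just after step $\tau$ we have $\beta\le Lq-c\le l$, so (i) is used at most $l$ times. This settles the indices that accepted $y_\tau$, among them $0$. If $k$ rejected $y_\tau$, then the row was idle for it and $q_k<q$ by $(*)$. Each later rejection by $k$ increases some $q_{k'}$ with $k'\notin\{0,k\}$. There are at most $\beta-1\le l-1$ such rejections.

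Now suppose that $y_i=0$ for all $i<\tau$. Then every idle row at step $\tau$ has value $0$, while $\langle h_\tau,x\rangle\ne0$. So all marked pairs have $i<\tau$, and $\beta\le l$ already before step $\tau$. Follow the rules starting with step $\tau$. Rule (i) is used at most $l$ times, and indices $k\ge1$ reject only then. Step $\tau$ is one of these uses. Its answer is $0$, which index $0$ accepts. Hence index $0$ rejects at most $l-1$ times under (i) and at most once under (ii). \epf

\section{Recovery Algorithm with the Fewest Measurements}

Theorem 1 does not provide a fast way to choose $j(u)$ or to decode. For $L=1$ and rational data, polynomial time is possible if we allow a third round and longer feedback.

Let $G_p(K)$ be the $p\times n$ matrix with entries $K^{ij}$, $1\le i\le p$, $1\le j\le n$. The next lemma is a variant of the leading-term argument of Gabizon and Raz \cite{GR}.

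\begin{lemma}
Let $Z$ be spanned by integer vectors with entries of absolute value at most $B\ge1$, and let $K>(n^2B)^n$. Then any $k$ rows of $G_p(K)$ have rank $\min(k,\dim Z)$ on $Z$.
\end{lemma}

\pf We may assume $k\le\dim Z$. Let $G$ consist of the rows $i_1<\dots<i_k$, and let the columns of $P$ be $k$ independent vectors from the spanning set. By the Cauchy--Binet formula, $\det GP=\sum_J\det G_J\det P_J$, where $J=\{j_1<\dots<j_k\}$. The polynomial $\det G_J$ is monic in $K$ of degree $\sum_a i_aj_a$. An echelon form of $P$ shows that one of the sets with $\det P_J\ne0$ is coordinatewise largest. So $\det GP$ is a nonzero integer polynomial in $K$. The absolute values of its coefficients sum to at most $\binom nk(k!)^2B^k\le(n^2B)^n$, so it has no root above this number. \epf

\begin{theorem}
For $n\ge t$ there is a three-round $(t,l,1)$-scheme over $\mathbb Q$ with $t+2l+1$ integer rows. The rows and the vector $x$ can be computed in time polynomial in $n$, $l$ and the bit length of the answers.
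\end{theorem}

\pf The rounds use $G_t(2)$, $G_l(K_1)$ and $G_{l+1}(K_2)$. After round $i\in\{1,2\}$, consider all nonempty affine spaces $X$ cut from some $V_S$, $|S|=t$, by a subset of the answers received. Cramer's rule gives an integer $B_i$ of polynomial bit length, computable from the size of the data alone, with two properties.
\begin{itemize}
\item The direction spaces of all $X$, and the intersections of all spaces $\mathrm{span}(X-X')$ with the kernel of any set of rows already used, are spanned by integer vectors with entries bounded by $B_i$.
\item If $X$ is a point, its coordinates have numerators and denominators bounded by $B_i$.
\end{itemize}
Take $K_i=(n^2B_i)^n+4B_i^3$.

Let $x,x'$ be candidates with $\epsilon,\epsilon'$ errors in the first round. Any $t$ columns of $G_t(2)$ are independent, so the first-round answers agreeing with $x$ and $x'$ define spaces $X\ni x$ and $X'\ni x'$ of dimensions $\epsilon$ and $\epsilon'$. Thus $x-x'$ lies in $\mathrm{span}(X-X')$, of dimension at most $\epsilon+\epsilon'+1$. At least $\epsilon+\epsilon'+1$ of the $2l+1$ later rows vanish on $x-x'$. Applying Lemma 1 to those of the second round, and then to those of the third, gives $x=x'$.

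To find $x$, note that at least $\epsilon$ second-round answers are correct. By Lemma 1 they cut $X$ down to the point $x$, whose numerators and denominators are therefore bounded by $B_2$. Some third-round answer $v$ is correct, so $v=\sum_jx_jQ^j$ for a known $Q>4B_2^3$. Then $x_n$ is the only fraction with denominator at most $B_2$ at distance less than $1/(2B_2^2)$ from $v/Q^n$. We find it by continued fractions, subtract $x_nQ^n$, and repeat. We try this for all $l+1$ answers, abandon an attempt if no fraction within the bounds exists, and output the result that is a candidate. \epf

\section{Small Errors and the Price of Fewer Measurements}

Now let $L=1$, $n\ge2t$ and $r=t+2l+s$ with $1\le s\le t$. Call a scheme \emph{normalized} if $\|H(y)x\|\le\|x\|$ for all $y$ and all $t$-sparse $x$. Its \emph{extension constant} is the largest $\lambda$ such that
\[
\lambda\|x-x'\|\le\|\xi\|+\|\xi'\|
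\]
whenever $y=H(y)x+e+\xi=H(y)x'+e'+\xi'$ with $t$-sparse $x,x'$ and $l$-sparse $e,e'$. Additional errors of norm $\varepsilon$ then leave an uncertainty of at most $2\varepsilon/\lambda$. For a fixed matrix and $l=0$, this is the constant $\lambda_{2t}$ of \cite{KVT}.

Our construction must compare $M$ difference vectors whose norms may be very different. The next lemma handles this. All constants in $O(\cdot)$ are absolute.

\begin{lemma}
Let $T_1,\dots,T_M:\R^d\to\R^{2t}$ be linear maps, $1\le d\le4Mt$ and $0<\delta\le1$. Consider the tuples $(T_jw/\|T_jw\|)_{j\le M}$, where all $T_jw\ne0$. Some $2^{O(Mt)}\delta^{-(d-1)}$ of them approximate every such tuple within $\delta$ in each component.
\end{lemma}

\pf The case $d=1$ is trivial. For a unit $z\in\R^{2t}$ put $b_i^2=(\lfloor2tz_i^2\rfloor+1)/(2t)$ with $b_i>0$. Then $|z_i|\le b_i$ and $\|b\|^2\le2$, and at most $2^{4t}$ vectors $b$ occur. Fix one such vector $b^{(j)}$ for each component, and let $K=\lceil2/\delta\rceil$. The signs of the polynomials
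\[
(T_jw)_i,\qquad (T_jw)_i^2-(kb^{(j)}_i/K)^2\|T_jw\|^2\quad(1\le k\le K)
\]
determine each component within $\sqrt2/K\le\delta$. By homogeneity we may take $w$ in one of the $2d$ hyperplanes $w_i=\pm1$.

By Warren's theorem in the form given in \cite{Alon}, $N\ge k$ polynomials of degree at most 2 in $k$ variables have at most $(16\mathrm eN/k)^k$ sign patterns, zeros included. Here $N=2Mt(K+1)\le8Mt/\delta$ and $k=d-1$. The inequality $(\mathrm ex/k)^k\le \mathrm e^x$ finishes the proof. \epf

\begin{theorem}
Let $r\le n$, $M\le2t$ and $\Delta=Ms-t+1\ge1$. There is a normalized two-round scheme of size at most $M$ with
\[
\lambda\ge(t/n)^{CMt/\Delta},
\]
where $C$ is an absolute constant.
\end{theorem}

\pf Put $R=(n/t)^t\ge2^t$. Take $A$ with $t$ rows and $G_1,\dots,G_M$ with $2l+s$ rows each, all entries being independent $N(0,1/(64n))$. Each matrix has operator norm at most $1/2$, except with probability at most $\mathrm e^{-2n}$ \cite{DS}. If $G$ consists of $k\le3t$ such rows and $z$ is a fixed unit vector, bounding the Gaussian density gives
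\begin{equation}\label{ball}
\Pr(\|Gz\|\le2\delta)\le(64\mathrm en/k)^{k/2}(2\delta)^k\le R^{O(1)}\delta^k .
\end{equation}

\noindent\emph{First round.}
Let $a=\lfloor\Delta/(4M)\rfloor\le t/4$. By Lemma 2 with one map, the $(t-a)$-sparse unit vectors have a $\mu$-net of size $R^{O(1)}\mu^{-(t-a-1)}$. By (\ref{ball}), the probability that some point $z$ of the net has $\|Az\|\le2\mu$ is at most $R^{O(1)}\mu^{a+1}$. So, for some $\mu=R^{-O(M/\Delta)}\le1$, we can fix $A$ of norm at most $1/2$ such that $\|Az\|\ge\mu\|z\|$ for all $(t-a)$-sparse $z$.

Split each $t$-set $S$ as $S_1\cup S_2$ with $|S_2|=a$. Let $P_S:\R^t\to V_{S_1}$ be the pseudoinverse of $A$ on $V_{S_1}$. If $x\in V_S$ and $u=Ax+e+\xi$, then $x$ is within $\|\xi\|/\mu$ of
\begin{equation}\label{lin}
x_{S_2}+P_S(u-Ax_{S_2}-e).
\end{equation}

A \emph{type} $\theta=(S,S',E,E',I)$ consists of two $t$-sets of coordinates, two sets $E,E'$ of first-round rows, and a set $I$ of $s+|E|+|E'|\le3t$ second-round rows. There are $R^{O(1)}$ types. Subtract the expressions (\ref{lin}) for $(S,e)$ and $(S',e')$, with $e,e'$ supported on $E,E'$. This defines a linear map $T_\theta(u,w)$ into $V_{S\cup S'}$, where $w=(x_{S_2},x'_{S_2'},e,e')$ has $2a+|E|+|E'|$ coordinates.

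\smallskip\noindent\emph{Second round.}
We want every $u$ to have an index $j=j(u)$ such that
\begin{equation}\label{good}
\|(G_jT_\theta(u,w))_I\|\ge\delta\|T_\theta(u,w)\|\qquad\text{for all }\theta,w .
\end{equation}
If this fails, there are $u$ and pairs $(\theta_j,w_j)$, $j\le M$, such that each $T_{\theta_j}(u,w_j)$ is nonzero and violates (\ref{good}) for its own $j$. Fix the $M$ types. The vector $(u,w_1,\dots,w_M)$ has dimension
\[
d=t+\sum_j(2a+|E_j|+|E_j'|)\le4Mt ,
\]
and $\sum_j|I_j|-(d-1)=\Delta-2aM\ge\Delta/2$.

If all $G_j$ have norm at most $1/2$, a failure gives a tuple $(z_j)$ in the net of Lemma 2 with $\|(G_jz_j)_{I_j}\|\le2\delta$ for all $j$. The $G_j$ are independent. By (\ref{ball}) and a union bound over types and nets, this event has probability at most $R^{O(M)}\delta^{\Delta/2}$. Also $M\mathrm e^{-2n}<1/2$. Hence we can fix matrices $G_j$ of norm at most $1/2$ that satisfy (\ref{good}) with $\delta=R^{-O(M/\Delta)}\le1$. The resulting scheme is normalized.

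Finally, take two representations of the same answers, as in the definition of $\lambda$, and put $\varepsilon=\|\xi\|+\|\xi'\|$. Let $E,E'$ be the first-round supports of $e,e'$. At least $s+|E|+|E'|$ second-round rows avoid the supports of both $e$ and $e'$. Choose that many as $I$. Then $\|(G_j(x-x'))_I\|\le\varepsilon$, and $x-x'$ is within $\varepsilon/\mu$ of some $T_\theta(u,w)$. Now (\ref{good}) gives $\|x-x'\|\le3\varepsilon/(\mu\delta)$. The factor 3 is absorbed because $R^{M/\Delta}\ge2$. \epf

Taking $M=\lceil2t/s\rceil$ gives $\lambda\ge(t/n)^{2Ct/s}$. The usual packing argument, as in \cite{DIPW}, only bounds $\lambda$ from above by a constant power of $t/n$ in this range. We now show that the exponent $t/s$ is necessary, even with unlimited feedback.

\begin{theorem}
Every normalized scheme, of any size and with any number of rounds, satisfies
\[
\lambda\le67\,(t/n)^{t/(500s)} .
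\]
\end{theorem}

\pf Assume $\lambda>0$. For $y\in\R^{t+s}$, let $\bar H(y)$ consist of the first $t+s$ rows produced by these answers. Given $t$-sparse $x,x'$, continue $y$ with $l$ correct answers for $x$ and then $l$ correct answers for $x'$. This shows that
\begin{equation}\label{punct}
\lambda\|x-x'\|\le\|y-\bar H(y)x\|+\|y-\bar H(y)x'\| .
\end{equation}
In particular $\|\bar H(0)x\|\ge\lambda\|x\|$ for $t$-sparse $x$, and $\lambda\le1$.

Let $b=\min(t,4s)$, and let $F$ consist of the first $t-b$ rows of $\bar H(0)$. We shall find many well separated sparse unit vectors in $\ker F$. The other $b+s\le5s$ rows must distinguish them.

\smallskip\noindent\emph{Removing a few coordinates.}
Call a set $T$ with $|T|\le t/2$ \emph{weak} if $V_T$ has a subspace of dimension at least $3b/4$ on which $\|Fz\|\le\lambda\|z\|/2$. If $b=t$, no set is weak. If $b=4s$, two disjoint weak sets would give a space of $t$-sparse vectors, of dimension at least $6s$, on which $\|Fz\|\le\lambda\|z\|/\sqrt2$. The other $5s$ rows of $\bar H(0)$ would vanish on a nonzero vector of this space, a contradiction. Hence some set $\Omega$ of at least $n-t/2$ coordinates contains no weak set.

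\smallskip\noindent\emph{Kernel vectors with many large coordinates.}
Let $S\subset\Omega$ with $|S|=t$. Let the columns of $Q$ be $b$ orthonormal vectors in $V_S\cap\ker F$, and let $g_i$ be the rows of $Q$. Put
\[
T=\{i\in S:\ \|g_i\|^2\ge\lambda^2b/(36t)\}.
\]
The rows in $S\setminus T$ have squared norms summing to at most $\lambda^2b/36$. So the matrix they form has at most $b/4$ singular values above $\lambda/3$. Consequently $\|z_{S\setminus T}\|\le\lambda\|z\|/3$ on a subspace of $V_S\cap\ker F$ of dimension at least $3b/4$. On that subspace $\|z_T\|\ge2\|z\|/3$ and
\[
\|Fz_T\|=\|Fz_{S\setminus T}\|\le\lambda\|z_T\|/2 .
\]
Since $T$ is not weak, $|T|>t/2$.

For random signs $\sigma\in\{\pm1\}^b$, the Paley--Zygmund inequality gives $|\langle g_i,\sigma\rangle|\ge\|g_i\|/2$ with probability at least $3/16$. Therefore some unit vector $z^S=Q\sigma/\sqrt b$ has a set $J_S$ of $u=\lceil t/11\rceil$ coordinates of absolute value at least $\lambda/(12\sqrt t)$.

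If $\|z^S-z^{S'}\|<\lambda/180$, then $|J_S\setminus S'|<u/20$. Put $p=t/|\Omega|$, so that $p\le\min(2/3,\sqrt{t/n})$. For fixed $S$, the proportion of such $S'$ among all $t$-subsets of $\Omega$ is at most
\begin{equation}\label{few}
\sum_{i<u/20}\binom ui p^{u-i}\le \mathrm e^{0.2u}p^{0.95u}\le p^{0.45u}\le(t/n)^{t/50}.
\end{equation}

\noindent\emph{Counting answers.}
Let $k=b+s$ and $\eta=\lambda^2/400$. Run the first $t+s$ steps on $z^S$, rounding each answer towards zero to a multiple of $\eta/\sqrt k$. The first $t-b$ answers are zero, the rounding error has norm at most $\eta$, and the answer vector has norm at most 1. The answers thus correspond to a point of $\mathbb Z^k$ of $\ell_1$ norm at most $k/\eta$. There are at most $(2\mathrm e(1+1/\eta))^k\le(11/\eta)^{5s}$ such points.

If $S$ and $S'$ give the same answers, then $\|z^S-z^{S'}\|\le2\eta/\lambda=\lambda/200$ by (\ref{punct}). Together with (\ref{few}), this yields $(4400/\lambda^2)^{5s}\ge(n/t)^{t/50}$, and the theorem follows. \epf

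Let us return to $r=2(t+l)<n$. A standard argument shows that every normalized fixed matrix has $\lambda\le1/\sqrt{2t}$. Indeed, its first $2t$ rows vanish on a nonzero vector supported on $2t+1$ coordinates. Delete the smallest of these coordinates and apply (\ref{punct}) to the rest, written as $x-x'$.

With one bit of feedback, Theorem 4 gives $\lambda\ge(t/n)^{2C}$ for the same $r$, which is a constant when $t/n$ is fixed. For $0<\gamma\le1/2$, one bit even gives $\lambda\ge(t/n)^{C/\gamma}$ with only $\lceil(3/2+\gamma)t\rceil+2l$ measurements.

\section{Conclusion}

The bound $2(t+l)$ is the case $L=M=1$ of the exact formula (\ref{main}). For unique recovery, feedback saves up to $t-1$ measurements and no more, and Theorems 4 and 5 show what this saving costs in stability when $r\le n$.

We have not found a polynomial-time decoder attaining (\ref{main}) for general $L$ and $M$. Nor do we determine how fast the best $\lambda$ decays for fixed matrices with $r=2(t+l)$. That question is close to a conjecture of Balan and Wang \cite{BW}; see \cite{Shm} for Gaussian matrices.

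\end{document}
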